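# Partial slip under monotone loading limits the Signorini approximation of a Tresca-type problem to order 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adly, Bourdin and Caubet showed, under a twice epi-differentiability assumption, that the solution to a scalar Tresca-type problem with source term $f_t$ satisfies $u_t=u_0+tu_0'+o(t)$ in $\mathrm H^1$, where $u_0'$ solves a Signorini-type problem. We study how far this remainder can be improved, on smooth bounded domains in dimension $d\ge2$, for Hölder continuous source terms of class $\mathrm C^2$ in $t$. If the loading is monotone, and if one component of the boundary contains both a slip zone and a zone that sticks below the friction threshold, then the remainder is at least $ct^{3/2}$. Moreover $\partial_{\mathrm n}u_0'$ is then not square integrable, so $u_0'$ is not a strong solution. No regularity of the stick–slip interface is assumed. The exponent is exact: the matching upper bound holds at almost every value of the parameter, even for nonmonotone loadings. At exceptional values the error can be larger. It has exact order $t^{6/5}$ in the two-dimensional test case of Adly, Bourdin and Caubet, and smooth variants of that example show that $o(t)$ cannot be improved in general.

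**Keywords:** Tresca-type problem; Signorini-type problem; sensitivity analysis; lower bound; Dirichlet-to-Neumann operator; delta-convex map.

**AMS Classification:** 49J40, 49K40, 35R35, 74M10.

## 1 Introduction

**Mechanical context.** Under Tresca's law a contact surface sticks while the tangential stress stays below a threshold, and may slip once the threshold is reached. Between full stick and full slip lies the regime of partial slip, in which an unknown interface moves with the load. We consider the scalar model
$$
\left\{\begin{array}{rl}-\Delta u_t+u_t=f_t&\text{in }\Omega,\\ |\partial_{\mathrm n}u_t|\le1\ \text{ and }\ u_t\,\partial_{\mathrm n}u_t=-|u_t|&\text{on }\Gamma.\end{array}\right.\tag{TP$_t$}
$$
Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $\mathrm C^\infty$ boundary $\Gamma$, and $t$ ranges over an open interval $I\ni0$.

**Motivations.** Adly, Bourdin and Caubet [1, Theorem 3.16] proved that $u_t$ has a right derivative $u_0'$ at $t=0$ and that $u_0'$ is the weak solution to a Signorini-type problem. Their theorem covers Lipschitz domains and $\mathrm L^2$ source terms, under a twice epi-differentiability assumption called (A2). They add that $u_0'$ is a strong solution if $\partial_{\mathrm n}u_0'\in\mathrm L^2(\Gamma)$ and a mild condition on the boundary decomposition holds. They then propose $u_0+tu_0'$ as an approximation of $u_t$ and tabulate its error on a disk, without asserting a rate.

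This leaves two questions. How small can the remainder
$$
R(t,h):=\|u_{t+h}-u_t-hu_t'\|_{\mathrm H^1(\Omega)},\qquad h>0,
$$
be, where $u_t'$ is the right derivative? And when is the derivative a strong solution?

**Main result.** Suppose that $t\mapsto f_t$ is of class $\mathrm C^2$ with values in a Hölder space, or more generally that Assumption (H) of Section 3.1 holds. Suppose that, at a given $t$, the function $f_t'$ is nonzero and of one sign, and that the sets
$$
\Gamma_{\mathrm N}^{u_t}:=\{u_t\ne0\},\qquad \Gamma_{\mathrm D}^{u_t}:=\{u_t=0,\ |\partial_{\mathrm n}u_t|<1\}
$$
both have positive measure in one connected component of $\Gamma$. Theorem 3.8 states that
$$
\liminf_{h\to0^+}h^{-3/2}R(t,h)>0\qquad\text{and}\qquad\partial_{\mathrm n}u_t'\notin\mathrm L^2(\Gamma).
$$
In this regime, therefore, no smoothness of the data gives a quadratic remainder, and the hypothesis of the strong-solution statement in [1] never holds.

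Two further results complete the picture.

- Under (H) alone, $R(t,h)=O(h^{3/2})$ for almost every $t$ (Theorem 3.7).
- In the disk example of [1, Section 4], $R(0,h)$ has exact order $h^{6/5}$. For smooth variants of it, $R(0,h)/h$ tends to zero arbitrarily slowly (Theorem 4.1).

**Methodology.** The exponent is easy to guess near a smooth interface, where the slip grows like the power $3/2$ of the distance. The difficulty is that the interface may be very irregular and degenerate even for smooth data (see [9] for the Signorini problem). Our proofs do not use its geometry.

For the lower bound, we show that an error $o(h^{3/2})$ in energy forces an error $o(h^2)$ in $\mathrm L^1(\Gamma)$ for two associated Signorini-type problems. We then trap tangential displacements of the difference quotients between their displacements in the parameter. This gives $\partial_{\mathrm n}u_t'\in\mathrm H^{1/2}(\Gamma)$, which is impossible because this function must jump across the interface. For the upper bound, we write $|u_t|$ on $\Gamma$ as the solution to a Signorini-type problem perturbed by a smoothing operator, and we apply an inverse function theorem for differences of convex functions.

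**Additional comments.** First-order sensitivity analysis of obstacle and friction problems goes back to Mignot [13] and to Sokołowski and Zolésio [15]. The approach of [1] is extended in [2, 4], and obstructions to the approach by polyhedricity are given in [6]. Serfaty and Serra [14] obtain second-order expansions for the classical obstacle problem, assuming that the free boundary is regular. We know of no earlier rate, upper or lower, for the remainder $R$.

Several ingredients come from earlier work. Pointwise convexity of obstacle solution maps is exploited by Christof and Wachsmuth [7], who treat Newton differentiability in the energy space, also with two obstacles, in [8]. Separation of the two slip phases is due to Allen, Lindgren and Petrosyan [3] for a flat boundary without source term; we prove the version we need. Comparing spatial translations with increments of a monotone parameter is a classical device in free boundary theory.

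**Organization of the paper.** Section 2 collects the tools. Section 3 proves the upper bound and the main result. Section 4 treats the disk examples, and Section 5 lists open questions. The separation of the phases is proved in Appendix A.

## 2 Basics on the Dirichlet-to-Neumann operator and on DC maps

Integrals are over $\Gamma$ and also denote duality pairings. We write $\|\cdot\|_p$ for the norm of $\mathrm L^p(\Gamma)$. Pointwise relations between measurable functions hold almost everywhere. The notation $A\asymp B$ means $cB\le A\le CB$ with positive constants.

### 2.1 The Dirichlet-to-Neumann operator

For $y\in\mathrm V:=\mathrm H^{1/2}(\Gamma)$, let $\mathcal Hy$ be the solution to $-\Delta W+W=0$ in $\Omega$ with trace $y$, and let $\Lambda y:=\partial_{\mathrm n}\mathcal Hy$. We equip $\mathrm V$ with the scalar product
$$
\langle y,z\rangle:=\langle\mathcal Hy,\mathcal Hz\rangle_{\mathrm H^1(\Omega)}=\int z\,\Lambda y,
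$$
with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$.

The following facts are classical (see [16]). The operator $\Lambda$ is an invertible self-adjoint elliptic pseudodifferential operator of order one. Its kernel is smooth off the diagonal, and it is an isomorphism from $\mathrm W^{1,p}(\Gamma)$ onto $\mathrm L^p(\Gamma)$ for $1<p<\infty$. The kernel $\mathcal N(x,x')$ of $\Lambda^{-1}$ is the Neumann function. It is comparable to $|x-x'|^{2-d}$ if $d\ge3$, and to $1+|\log|x-x'||$ if $d=2$. In particular $\Lambda^{-1}$ preserves order and is bounded from $\mathrm L^d(\Gamma)$ to $\mathrm C(\Gamma)$.

**Lemma 2.1.**

1. *If $y,z\in\mathrm V$ are nonnegative and $yz=0$, then $\langle y,z\rangle\le0$.*
2. *(Maximum principle.) If $w\in\mathrm H^1(\Gamma)$ and $\Lambda w\le0$ on $\{w>0\}$, then $w\le0$.*
3. *(Kato's inequality.) If $w\in\mathrm H^1(\Gamma)$, $|\varsigma|\le1$ and $\varsigma w=|w|$, then $\Lambda|w|\le\varsigma\Lambda w$. In particular, if $w\ge0$, then $\Lambda w\le0$ on $\{w=0\}$.*

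*Proof.* Since $|\mathcal Hw|$ extends $|w|$, we have $\||w|\|\le\|w\|$. Taking $w=y-z$ gives the first item. The second follows from $\|w^+\|^2\le\langle w,w^+\rangle\le0$. By the Beurling–Deny criterion $e^{-\tau\Lambda}$ preserves order, so $|w|-e^{-\tau\Lambda}|w|\le\varsigma(w-e^{-\tau\Lambda}w)$. Divide by $\tau$ and let $\tau\to0^+$ to get the third. □

### 2.2 Tangential flows

Let $X$ be a smooth vector field on $\Gamma$, viewed as a derivation, and let $T_s$ denote composition with its flow at time $s$. For $0<s\le1$ set
$$
D_s:=\frac{T_s-\mathrm{Id}}s,\qquad B_s:=\frac{\Lambda T_s-T_s\Lambda}{s}=\frac1s\int_0^sT_{s-\tau}[\Lambda,X]T_\tau\,\mathrm d\tau .
$$
The commutator $[\Lambda,X]$ has order one. Hence $B_s$ is bounded, uniformly in $s$, as a map
$$
\mathrm V\to\mathrm V^*,\qquad \mathrm W^{1,p}(\Gamma)\to\mathrm L^p(\Gamma)\ \ (1<p<\infty),\qquad \mathrm C^{1,\beta}(\Gamma)\to\mathrm L^\infty(\Gamma)\ \ (0<\beta<1).\tag{1}
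$$

### 2.3 Differences of convex functions

A map between open subsets of Euclidean spaces is *locally DC* if each of its components is locally a difference of two convex functions.

**Proposition 2.2** (Veselý and Zajíček [18, Theorem 5.2]). *If a bijection between open subsets of $\mathbb R^n$ is locally DC and locally bi-Lipschitz, then its inverse is locally DC.*

## 3 Main result

### 3.1 Functional setting and basic results

Let $G_t\in\mathrm H_0^1(\Omega)$ solve $-\Delta G_t+G_t=f_t$, and define the *boundary load* $\ell_t:=-\partial_{\mathrm n}G_t$. In the whole section we assume:

**(H)** The maps $t\mapsto f_t\in\mathrm L^\infty(\Omega)$ and $t\mapsto\ell_t\in\mathrm C^1(\Gamma)$ are of class $\mathrm C^2$ on $I$.

By Schauder's estimates, (H) holds if $t\mapsto f_t\in\mathrm C^{0,\beta}(\overline\Omega)$ is of class $\mathrm C^2$ for some $\beta\in(0,1)$.

**Definition 3.1.** The loading is *monotone at $t$* if $\ell_t'>0$ on $\Gamma$ or $\ell_t'<0$ on $\Gamma$. There is *partial slip at $t$* if some connected component of $\Gamma$ meets both $\Gamma_{\mathrm N}^{u_t}$ and $\Gamma_{\mathrm D}^{u_t}$ in sets of positive measure.

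By Hopf's lemma, the loading is monotone whenever $f_t'$ is nonzero and of one sign.

Put $y_t:=u_t|_\Gamma$ and $\lambda_t:=-\partial_{\mathrm n}u_t$. Then $u_t=G_t+\mathcal Hy_t$, and (TP$_t$) becomes
$$
\Lambda y_t+\lambda_t=\ell_t,\qquad \lambda_t\in\partial|\cdot|(y_t).\tag{2}
$$
In particular $y_t\in\mathrm W^{1,p}(\Gamma)$ for all $p<\infty$. Monotonicity of $\partial|\cdot|$ and Kato's inequality give
$$
\|y_t-y_\tau\|\le\|\ell_t-\ell_\tau\|_*,\qquad |y_t-y_\tau|\le\Lambda^{-1}|\ell_t-\ell_\tau| .
$$
So $t\mapsto u_t$ is locally Lipschitz in $\mathrm H^1(\Omega)$ and in $\mathrm C(\overline\Omega)$. The same energy estimate shows that replacing $f_t$ by $f_0+tf_0'$ changes $u_t$ by $O(t^2)$ in $\mathrm H^1(\Omega)$.

Next,
$$
\ell_t\ge\ell_\tau\quad\Longrightarrow\quad y_t\ge y_\tau\ \text{ and }\ \lambda_t\ge\lambda_\tau.\tag{3}
$$
The first inequality is the maximum principle. The second is clear on $\{y_t>y_\tau\}$, and on $\{y_t=y_\tau\}$ it follows from $\Lambda(y_t-y_\tau)\le0$. Finally,
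$$
\int(1-|\lambda_0|)|y_t|\le\int(\lambda_t-\lambda_0)(y_t-y_0)\le\int(\ell_t-\ell_0)(y_t-y_0)=O(t^2).\tag{4}
$$
Hence the right derivative $y_0'$, when it exists, vanishes on $\Gamma_{\mathrm D}^{u_0}$.

### 3.2 A Signorini-type problem on the boundary

For $L\in\mathrm L^2(\Gamma)$, let $S(L)$ minimize $\frac12\|Y\|^2-\int LY$ over the nonnegative $Y\in\mathrm V$. Then $\|S(L)-S(L')\|\le\|L-L'\|_*$, and $Y=S(L)$ is characterized by
$$
Y\in\mathrm H^1(\Gamma),\qquad Y\ge0,\qquad\mu:=\Lambda Y-L\ge0,\qquad\mu Y=0.\tag{5}
$$
To see that (5) has a solution, minimize $\frac12\|Y\|^2-\int L^+Y+\int L^-Y^+$ over $\mathrm V$. The minimizer satisfies $\Lambda Y=L^+-\vartheta L^-$, with $0\le\vartheta\le1$, $\vartheta=1$ on $\{Y>0\}$ and $\vartheta=0$ on $\{Y<0\}$. The maximum principle gives $Y\ge0$, and (5) holds with multiplier $\mu=(1-\vartheta)L^-$.

We use one regularity theorem. On a smooth domain, the solution to the scalar Signorini problem with source term in $\mathrm L^p(\Omega)$, $p$ large, belongs to $\mathrm C^{1,\beta}(\overline\Omega)$ for some $\beta>0$ (Uraltseva [17]; see also [12, Section 5]). If $L\in\mathrm C^1(\Gamma)$, this applies to $\mathcal HS(L)-\Theta$, where $\Theta\in\mathrm W^{2,p}(\Omega)$ has zero trace and $\partial_{\mathrm n}\Theta=L$. Thus
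$$
L\in\mathrm C^1(\Gamma)\quad\Longrightarrow\quad S(L)\in\mathrm C^{1,\beta}(\Gamma).\tag{6}
$$

**Lemma 3.2.** *The map $S$ is pointwise nondecreasing and convex. For every $\phi\ge0$, the map $L\mapsto S(L+\phi)-S(L)$ is nondecreasing.*

*Proof.* If $L\le L'$, the multiplier of $S(L)$ vanishes where $S(L)>S(L')$, and the maximum principle gives $S(L)\le S(L')$. The same argument applies to $S(\alpha L+(1-\alpha)L')-\alpha S(L)-(1-\alpha)S(L')$, for any $L,L'$ and $\alpha\in[0,1]$, and gives convexity.

Now let $L\le L'$, and let $Y_1,\dots,Y_4$ be the solutions for $L$, $L+\phi$, $L'$, $L'+\phi$. Where $w:=Y_2+Y_3-Y_1-Y_4$ is positive, monotonicity forces $Y_2>0$ and $Y_3>0$. There $\Lambda w=-\mu_1-\mu_4\le0$, so $w\le0$. □

For a curve $F$ and $t_0<t_1<t_2$, we write
$$
F[t_0,t_1]:=\frac{F_{t_1}-F_{t_0}}{t_1-t_0},\qquad\delta F:=F[t_1,t_2]-F[t_0,t_1].
$$
Fix $C_0$ such that $\|S(L)-S(L')\|+\|S(L)-S(L')\|_1\le C_0\|L-L'\|_\infty$.

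**Lemma 3.3.** *For every curve $P$ in $\mathrm L^\infty(\Gamma)$, one has $\delta S(P)=w+\tilde w$ with*
$$
w\ge0,\qquad\|w\|^2\le2\|P[t_0,t_2]\|_\infty\|w\|_1,\qquad\|\tilde w\|+\|\tilde w\|_1\le C_0\|\delta P\|_\infty .
$$

*Proof.* Put $\phi:=P[t_0,t_2]$, $\bar P:=P_{t_0}+(t_1-t_0)\phi$ and $\kappa:=(t_1-t_0)^{-1}+(t_2-t_1)^{-1}$. Then $\delta P=\kappa(\bar P-P_{t_1})$. Taking $\tilde w:=\kappa(S(\bar P)-S(P_{t_1}))$ reduces the proof to the case $P_{t_1}=\bar P$.

Let $Y_t:=S(P_t)$, with multiplier $\mu_t$, and let $a:=Y[t_0,t_1]$, $b:=Y[t_1,t_2]$. By convexity $w=b-a\ge0$. Write $w=p+q$ with $p:=b^+-a^+\ge0$ and $q:=a^--b^-\ge0$. Then
$$
\|p\|^2=\langle b,p\rangle-\langle a^+,w\rangle+\langle b^-,p\rangle+\langle a^+,q\rangle .
$$
The last two terms are nonpositive by Lemma 2.1. Where $p>0$ we have $Y_{t_2}>0$, hence $\mu_{t_2}=0$ and $\Lambda b\le\phi$. Where $a>0$ we have $\mu_{t_1}=0$, hence $\Lambda w\ge0$. Therefore $\|p\|^2\le\int\phi p$. Reversing time gives $\|q\|^2\le-\int\phi q$, and we conclude with $\|w\|^2\le2\|p\|^2+2\|q\|^2$. □

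The next proposition is the key to the lower bound.

**Proposition 3.4.** *Let $L,\gamma\in\mathrm C^1(\Gamma)$, with $\gamma>0$ on $\Gamma$ or $\gamma<0$ on $\Gamma$. Put $L_t:=L+t\gamma$ and $Y_t:=S(L_t)$. Suppose that $Y$ has a right derivative $v$ in $\mathrm V$ at $0$, and put $r_t:=Y_t-Y_0-tv$. Then $\|v\|^2=\int\gamma v$. If moreover $\liminf_{t\to0^+}t^{-3/2}\|r_t\|=0$, then $v\in\mathrm H^{3/2}(\Gamma)$.*

*Proof.* *Step 1: the energy of the remainder controls its integral.* Let $0<\tau<t$, $a:=Y[0,\tau]$ and $b:=Y[\tau,t]$.

Suppose $\gamma>0$. Then $Y$ is nondecreasing and, by convexity, $0\le v\le a$. Where $a>0$ we have $\mu_\tau=\mu_t=0$, so $\Lambda b=\gamma$. Thus $\langle a,b\rangle=\int\gamma a$ and $\langle v,b\rangle=\int\gamma v$. Letting $\tau\to0$ gives $\langle v,Y[0,t]\rangle=\int\gamma v$ for all $t>0$.

Suppose $\gamma<0$. Then $Y$ is nonincreasing. Where $b\ne0$ we have $Y_\tau>0$, so $\Lambda Y[0,\tau']=\gamma$ there for $0<\tau'\le\tau$. Thus $\langle a,b\rangle=\langle v,b\rangle=\int\gamma b$. Letting $\tau\to0$ gives $\langle v,Y[0,t]\rangle=\int\gamma\,Y[0,t]$ for all $t>0$.

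In both cases we deduce $\|v\|^2=\int\gamma v$ and $\langle a-v,b-v\rangle=\int|\gamma|(a-v)$. Since $r_\tau=\tau(a-v)\ge0$ and $r_t-r_\tau=(t-\tau)(b-v)$, we obtain
$$
\|r_t\|^2\ge4\langle r_\tau,r_t-r_\tau\rangle=4(t-\tau)\int|\gamma|\,r_\tau .
$$
Assume now that the lower limit is zero, and take $t=4h$, $\tau=3h$. Along a sequence $h\to0^+$,
$$
\|r_{3h}\|_1=o(h^2).\tag{7}
$$

*Step 2: comparison of tangential and parameter displacements.* Let $a_j:=Y[(j-1)h,jh]$ for $j=1,2,3$. By convexity $v\le a_1\le a_2\le a_3$. Since $r_{3h}=h\sum_j(a_j-v)$, (7) gives $\|a_3-a_1\|_1=o(h)$.

Fix a vector field $X$ as in Section 2.2. Applying $T_s$ to (5) gives
$$
T_sY_t=S(L_t+s\phi_s+s\varepsilon_{s,t}),\qquad\phi_s:=D_sL+B_sY_0,\qquad\varepsilon_{s,t}:=tD_s\gamma+B_s(Y_t-Y_0).
$$
By (1) and (6), there are constants with $|\phi_s|\le M|\gamma|$ and $\|\varepsilon_{s,t}\|_*\le Ct$. Choose $s:=h/M$ and set
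$$
\tilde a:=\frac{S(L_{2h}+s\phi_s)-S(L_h+s\phi_s)}h .
$$
The Lipschitz continuity of $S$ gives $\|T_sa_2-\tilde a\|\le Cs$. The function $L_h+s\phi_s$ lies between $L_0$ and $L_{2h}$. So, for either sign of $\gamma$, the last assertion of Lemma 3.2 yields $a_1\le\tilde a\le a_3$. Hence $\|\tilde a-a_2\|_1=o(s)$.

It follows that
$$
D_sa_2=\frac{T_sa_2-\tilde a}s+\frac{\tilde a-a_2}s
$$
is the sum of a term bounded in $\mathrm V$ and a term tending to zero in $\mathrm L^1(\Gamma)$. Since $a_2\to v$, the left-hand side tends to $Xv$ in the sense of distributions. Thus $Xv\in\mathrm V$ for every $X$, that is, $v\in\mathrm H^{3/2}(\Gamma)$. □

### 3.3 A rigidity property of mixed boundary conditions

**Proposition 3.5.** *Let $\gamma\in\mathrm C^1(\Gamma)$ be positive, let $v\in\mathrm H^1(\Gamma)$, and put $\nu:=\gamma-\Lambda v$. Assume that $v\ge0$, $\nu\ge0$ and $\nu v=0$. Then $\nu\ge\gamma$ on $\{v=0\}$, and on each connected component of $\Gamma$ either $v=0$ a.e. or $v>0$ a.e.*

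*Proof.* Let $Z:=\{v=0\}$. Kato's inequality gives $\nu\ge\gamma$ on $Z$. We first show, by a Rellich-type identity, that $v\in\mathrm H^{3/2}(\Gamma)$.

Let $\mathrm V_Z$ be the closed subspace of functions of $\mathrm V$ vanishing a.e. on $Z$. For $\phi\in\mathrm L^2(\Gamma)$, define $\zeta_\phi\in\mathrm V_Z$ by $\langle\zeta_\phi,z\rangle=\int\phi z$ for all $z\in\mathrm V_Z$. Then $\|\zeta_\phi\|\le\|\phi\|_*$ and $\zeta_\gamma=v$.

The function $\zeta_\phi$ is the weak limit of the penalized solutions $\zeta_n:=(\Lambda+n\mathbf 1_Z)^{-1}\phi$. If $\phi\ge0$, the maximum principle gives $\zeta_n\ge0$, and so $\phi-\Lambda\zeta_\phi\ge0$. Given a smooth $\phi$, apply this to $C\gamma\pm\phi$ with $C$ large. We get $|\phi-\Lambda\zeta_\phi|\le C\nu$. Hence $\zeta:=\zeta_\phi$ belongs to $\mathrm H^1(\Gamma)$, and $\Lambda\zeta=\phi$ outside $Z$.

Both $Xv$ and $X\zeta$ vanish a.e. on $Z$. Therefore
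$$
\int\phi\,Xv+\int\gamma\,X\zeta=\int\Lambda\zeta\,Xv+\int\Lambda v\,X\zeta=\int\zeta\,\big([\Lambda,X]-(\operatorname{div}X)\Lambda\big)v .
$$
The second equality holds for smooth functions and extends to $\mathrm H^1(\Gamma)$ by density. The operator on the right has order one, and $|\int\gamma X\zeta|\le C\|\zeta\|$. So $|\int\phi\,Xv|\le C\|\phi\|_*$ with $C$ independent of $\phi$. This proves $v\in\mathrm H^{3/2}(\Gamma)$, and thus $\nu\in\mathrm H^{1/2}(\Gamma)$.

With $c:=\min\gamma$, we now have $c\mathbf 1_Z=\min(\nu,c)\in\mathrm H^{1/2}(\Gamma)$. An integer-valued $\mathrm H^{1/2}$ function is constant on each connected component [5, Appendix B], which concludes the proof. □

### 3.4 An upper bound for the Tresca-type problem

**Lemma 3.6.** *Every point of $I$ lies in an open interval $J$ for which there are disjoint compact sets $A_+,A_-\subset\Gamma$ with $\{\pm y_t>0\}\subset A_\pm$ for all $t\in J$.*

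The proof is in Appendix A. We put $A:=A_+\cup A_-$ and fix $\chi\in\mathrm C^\infty(\Gamma,[0,1])$ equal to $1$ near $A_+$ and to $0$ near $A_-$. We also fix $\eta\in\mathrm C^\infty(\Gamma,[0,1])$ equal to $1$ on $A$ and supported in the interior of $\{\chi\in\{0,1\}\}$. The kernel of $[\Lambda,\chi]\eta$ vanishes near the diagonal, so it is smooth.

**Theorem 3.7.** *Assume (H). Every point of $I$ lies in an open interval $J$ carrying a finite positive measure $\mathfrak m$ such that the right derivative $u_t'\in\mathrm H^1(\Omega)$ exists on $J$ and*
$$
R(t,h)\le h\,\mathfrak m\big((t,t+h)\big)^{1/2}\qquad\text{whenever }t,\,t+h\in J.\tag{8}
$$
*In particular $R(t,h)=O(h^{3/2})$ for almost every $t\in I$. More generally, for $0<\alpha\le\frac12$, one has $R(t,h)=O(h^{1+\alpha})$ for all $t$ outside a set of zero $2\alpha$-dimensional Hausdorff measure.*

*Proof.* *Step 1: a coercive Signorini-type problem for $Y_t:=|y_t|$.* Take $J$ from Lemma 3.6 and let $\sigma:=2\chi-1$. Then $Y_t=\sigma y_t$ and $y_t=\sigma Y_t$. For $M\ge0$, define the operator with smooth kernel
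$$
K_MY:=[\Lambda,\sigma](\eta\sigma Y)-M(1-\eta)\,e^{\Delta_\Gamma}\big((1-\eta)Y\big),
$$
where $\Delta_\Gamma$ is the Laplace–Beltrami operator. Put $L_t:=\sigma\ell_t-1$. By (2),
$$
\Lambda Y_t-L_t-K_MY_t=1-\sigma\lambda_t .
$$
The right-hand side is nonnegative and vanishes where $Y_t>0$. Hence $Y_t=S(L_t+K_MY_t)$.

We claim that $\Lambda-K_M$ is coercive on $\mathrm V$ for some $M$. Otherwise, for each integer $M\ge1$ there is $W_M$ with $\|W_M\|=1$ and $\int W_MK_MW_M\ge1-1/M$. A subsequence converges to some $W$, weakly in $\mathrm V$ and strongly in $\mathrm L^2(\Gamma)$. Since $e^{\Delta_\Gamma}$ is positive definite, $(1-\eta)W=0$, and so $W=\sigma^2W$. Moreover
$$
1\le\int WK_0W=\|W\|^2-\|\sigma W\|^2 .
$$
As $\|W\|\le1$, this forces $\sigma W=0$. Then $W=0$, a contradiction.

Fix such an $M$ and write $K:=K_M$. By the Lions–Stampacchia theorem [11, Chapter II], the equation $Y=S(L+KY)$ has a unique solution for every $L$, and this solution is Lipschitz in $L$.

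*Step 2: absorbing a small part of $K$.* Approximate the kernel of $K$ uniformly by sums of products. This gives
$$
KY=e\cdot\int kY+\tilde KY,\qquad\|\tilde KY\|_\infty\le\frac{\|Y\|_1}{4C_0},
$$
with $e,k\in\mathrm C(\Gamma)^n$ and $|k_i|\le1$. For $Q\in\mathrm L^\infty(\Gamma)$, let $\mathcal G(Q)$ be the fixed point of the contraction $Y\mapsto S(Q+\tilde KY)$ of $\mathrm L^1(\Gamma)$. The map $\mathcal G:\mathrm L^\infty(\Gamma)\to\mathrm L^1(\Gamma)$ is Lipschitz.

For any curve $Q$, Lemma 3.3 gives
$$
\|(\delta\mathcal G(Q))^-\|_1\le C_0\|\delta Q\|_\infty+\tfrac14\|\delta\mathcal G(Q)\|_1 .
$$
Since $\|w\|_1=\int w+2\|w^-\|_1$ for every $w$, we get
$$
\|\delta\mathcal G(Q)\|_1\le2\int\delta\mathcal G(Q)+4C_0\|\delta Q\|_\infty.\tag{9}
$$
Applied to affine curves, (9) shows that $\int2\mathcal G$ and $\int(2+k_i)\mathcal G$ are convex on $\mathrm L^\infty(\Gamma)$. So each $\int k_i\mathcal G$ is a difference of convex Lipschitz functions.

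*Step 3: the finite-rank part.* A convex Lipschitz function of a $\mathrm C^2$ map is locally semiconvex. Hence
$$
\mathcal F(t,\xi):=\Big(t,\ \xi-\int k\,\mathcal G(L_t+e\cdot\xi)\Big)
$$
is locally DC on $J\times\mathbb R^n$. The equation $\mathcal F(t,\xi)=(t,\xi')$ holds exactly when $\xi=\xi'+\int kY$, where $Y=S(L_t+e\cdot\xi'+KY)$. By Step 1, $\mathcal F$ is a locally bi-Lipschitz bijection of $J\times\mathbb R^n$.

By Proposition 2.2, the curve $\xi_t$ defined by $\mathcal F(t,\xi_t)=(t,0)$ is locally DC. Moreover $Y_t=\mathcal G(Q_t)$ with $Q_t:=L_t+e\cdot\xi_t$. After shrinking $J$, there is a convex Lipschitz function $\psi_0$ on $J$ such that, for all triples $t_0<t_1<t_2$,
$$
\|\delta Q\|_\infty+\|\delta L\|_\infty+\|\delta G\|_{\mathrm H^1(\Omega)}\le\delta\psi_0 .
$$
Put $\psi(t):=2\int Y_t+(4C_0+1)\psi_0(t)$. By (9), $\|\delta Y\|_1+\delta\psi_0\le\delta\psi$. So $\psi$ is convex, and it is Lipschitz.

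*Step 4: conclusion.* The curve $P_t:=L_t+KY_t$ is Lipschitz in $\mathrm L^\infty(\Gamma)$, and $\|\delta P\|_\infty\le C\delta\psi$. Lemma 3.3 gives $\|\delta Y\|^2\le C\delta\psi+C(\delta\psi)^2\le C\delta\psi$. Since $u_t=G_t+\mathcal H(\sigma Y_t)$, we obtain
$$
\|\delta u\|_{\mathrm H^1(\Omega)}^2\le\mathfrak m\big((t_0,t_2)\big),\qquad\mathfrak m:=C\psi''.
$$
For the triple $t<t+h'<t+h$ one has $u[t,t+h]-u[t,t+h']=(1-h'/h)\,\delta u$. As $\mathfrak m((t,t+h))\to0$ when $h\to0^+$, the difference quotients converge, and letting $h'\to0^+$ gives (8). Finally, by the standard density estimate for finite measures, $\mathfrak m((t,t+h))=O(h^{2\alpha})$ outside a set of zero $2\alpha$-dimensional Hausdorff measure. □

Thus $R$ is well defined under (H), whether or not (A2) holds.

### 3.5 The lower bound

**Theorem 3.8.** *Assume (H), and let the loading be monotone at $t$. Suppose that at least one of the following holds:*

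(i) $\liminf_{h\to0^+}h^{-3/2}R(t,h)=0$;

(ii) $\partial_{\mathrm n}u_t'\in\mathrm L^2(\Gamma)$.

*Then on each connected component of $\Gamma$ either $u_t'=0$ or $\partial_{\mathrm n}u_t'=0$, and there is no partial slip at $t$.*

*Consequently, if the loading is monotone and there is partial slip at $t$, then $\partial_{\mathrm n}u_t'\notin\mathrm L^2(\Gamma)$, and there are $c,h_0>0$ such that*
$$
R(t,h)\ge c\,h^{3/2}\qquad\text{for all }0<h\le h_0 .
$$

*Proof.* By translation and symmetry, we may take the base point to be $0$ and assume $\gamma:=\ell_0'>0$. By Section 3.1 we may also assume that $f_t$ is affine in $t$. Put
$$
v:=y_0',\qquad r_t:=y_t-y_0-tv,\qquad\nu:=\gamma-\Lambda v=-\partial_{\mathrm n}u_0' .
$$
Then $R(0,t)=\|r_t\|$. By (3), $v\ge0$ and $\nu\ge0$. The functions $v_+:=\chi v$ and $v_-:=(1-\chi)v$ are nonnegative and supported in $A_+$ and $A_-$ respectively.

*Step 1: reduction to Proposition 3.4.* We have $y_t^+=\chi y_t$ and $y_t^-=-(1-\chi)y_t$. Given $M>0$, define
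$$
\begin{aligned}
P_t^+&:=\chi(\ell_t-1)+[\Lambda,\chi]y_t-(1-\chi)(1-Mt),\\
P_t^-&:=-(1-\chi)(\ell_t+1)+[\Lambda,\chi]y_t-Mt\chi .
\end{aligned}
$$
By (2),
$$
\Lambda y_t^+-P_t^+=\chi(1-\lambda_t)+(1-\chi)(1-Mt),\qquad\Lambda y_t^--P_t^-=(1-\chi)(1+\lambda_t)+Mt\chi .
$$
For small $t\ge0$ these functions are nonnegative, and they vanish on $\{y_t>0\}$ and $\{y_t<0\}$ respectively. So $y_t^\pm=S(P_t^\pm)$.

We can write $P_t^\pm=P_0^\pm+t\gamma_\pm+[\Lambda,\chi]r_t$, where
$$
\gamma_+:=\chi\gamma+[\Lambda,\chi]v+M(1-\chi),\qquad\gamma_-:=-(1-\chi)\gamma+[\Lambda,\chi]v-M\chi .
$$
The functions $P_0^\pm$ and $\gamma_\pm$ are of class $\mathrm C^1$, because $y_0$ and $v$ are supported in $A$.

Note that $[\Lambda,\chi]v=(1-\chi)\Lambda v_+-\chi\Lambda v_-$, and that $\Lambda v_\pm\le0$ outside $A_\pm$ by the first item of Lemma 2.1. Hence
$$
\gamma_+=\gamma-\Lambda v_->0\ \text{ on }\{\chi=1\},\qquad\gamma_-=-\gamma+\Lambda v_+<0\ \text{ on }\{\chi=0\}.\tag{10}
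$$
By compactness we can fix $M$ so large that $\gamma_+>0>\gamma_-$ on all of $\Gamma$.

We have $\|S(P_0^\pm+t\gamma_\pm)-y_t^\pm\|\le C\|r_t\|$. So the curves $t\mapsto S(P_0^\pm+t\gamma_\pm)$ have right derivatives $\pm v_\pm$ at $0$, with remainders at most $CR(0,t)$. Proposition 3.4 applies to both. Its first assertion, with (10), gives $\langle v,v_\pm\rangle=\int\gamma v_\pm$. Adding these two identities yields
$$
\int\nu v=0.\tag{11}
$$
Its second assertion shows that (i) implies $v\in\mathrm H^{3/2}(\Gamma)$. In particular (i) implies (ii).

*Step 2: rigidity.* Assume (ii). Then $v\in\mathrm H^1(\Gamma)$, and $\nu v=0$ by (11). By Proposition 3.5, on each component either $v=0$, or $v>0$ and therefore $\nu=0$.

By (4), $v=0$ on $\Gamma_{\mathrm D}^{u_0}$. On compact subsets of the open set $\Gamma_{\mathrm N}^{u_0}$, uniform convergence of $y_t$ gives $\lambda_t=\lambda_0$ for small $t$. So $\nu=0$ on $\Gamma_{\mathrm N}^{u_0}$. Since $\nu\ge\gamma$ on $\{v=0\}$, we get $v>0$ on $\Gamma_{\mathrm N}^{u_0}$. Thus no component meets both sets in positive measure. □

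The two bounds determine the best accuracy of a description of the loading path by $N$ affine steps.

**Corollary 3.9.** *Assume (H). Let $[a,b]\subset I$, and suppose that the loading is monotone and there is partial slip for all $t$ in a subset of $[a,b]$ of positive measure. Let $\mathcal E_N$ be the infimum of $\sup_{t\in[a,b]}\|u_t-w_t\|_{\mathrm H^1(\Omega)}$ over all piecewise affine curves $w$ with at most $N$ pieces and free breakpoints. Then $\mathcal E_N\asymp N^{-3/2}$ as $N\to\infty$.*

*Proof.* Cover $[a,b]$ by finitely many intervals from Theorem 3.7. Subdivide it into $O(N)$ intervals of length at most $1/N$, each contained in one of them and with interior of $\mathfrak m$-measure at most $1/N$. By (8), affine interpolation has error $O(N^{-3/2})$.

Conversely, by Theorems 3.7 and 3.8, there is an integer $n$ such that
$$
E:=\{t\in[a,b-\tfrac1n]\ :\ n^{-1}h^{3/2}\le R(t,h)\le nh^{3/2}\text{ for all }0<h\le\tfrac1n\}
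$$
has outer measure $\kappa>0$. Let $w$ have at most $N$ pieces and error $\varepsilon$, with $N$ large, and put $h:=\kappa/(2N)$. Some $t\in E$ is such that $[t,t+h]$ contains no breakpoint. Put $h':=h/(4n^4)$. Since $w[t,t+h]=w[t,t+h']$,
$$
\frac{\sqrt h}{2n}=\frac{\sqrt h}n-n\sqrt{h'}\le\big\|u[t,t+h]-u[t,t+h']\big\|_{\mathrm H^1(\Omega)}\le\frac{4\varepsilon}{h'} .
$$
Hence $\varepsilon\ge cN^{-3/2}$. □

**Remark 3.10.** These hypotheses hold in the simplest loading experiment. Let $\Gamma$ be connected and $f_t=tg$, with $g\ge0$ Hölder continuous and $\gamma:=\ell_1$ nonconstant. For $t>t_*:=1/\max\gamma$, (2) forces $y_t\not\equiv0$. Also $\lambda_t\ge t_*\gamma>0$ by (3), and $\int\lambda_t\to\int t_*\gamma<|\Gamma|$ as $t\to t_*$. So there is partial slip on a whole interval to the right of $t_*$.

**Remark 3.11.** Some condition on the direction of loading is necessary. If $f_t=f_0+t(-\Delta\varphi+\varphi)$ with $\varphi\in\mathrm C_{\mathrm c}^\infty(\Omega)$, then $u_t=u_0+t\varphi$ and $R\equiv0$.

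## 4 Illustration with some examples on the disk

Let $\Omega$ be the unit disk. Let $\theta\in\mathrm C^{1,1}([-1,1])$ be odd, with $0\le\theta<1$ on $[0,\frac12)$ and $\theta=1$ on $[\frac12,1]$. Set
$$
u_0(x):=\tfrac12(|x|^2-1)\,\theta(x_1),\qquad f_t:=e^t(-\Delta u_0+u_0).
$$
Then $u_0$ solves (TP$_0$), and $\ell_t=e^t\ell$ with $\ell:=-\theta(x_1)$. Assumption (H) holds. Since $\Gamma_{\mathrm N}^{u_0}$ is empty, (A2) holds too [1, Remark 3.18]. The test case of [1, Section 4] is $\theta(\xi)=\sin(\pi\xi)$ on $[-\frac12,\frac12]$.

**Theorem 4.1.** *In this setting the following hold.*

(i) *If $1-\theta(\xi)\asymp(\frac12-\xi)^k$ on $[0,\frac12]$ for some $k\ge2$, then $R(0,t)\asymp t^{1+\frac1{2k+1}}$ as $t\to0^+$. In particular $R(0,t)\asymp t^{6/5}$ for the test case of [1].*

(ii) *For every function $\omega$ with $\omega(t)\to0$ as $t\to0^+$, there is such a $\theta$ of class $\mathrm C^\infty$ for which $R(0,t)\ge t\,\omega(t)$ for all small $t>0$.*

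*Proof.* In (ii) we may enlarge $\omega$ so that it is continuous and strictly increasing, with $\omega(t)\ge\sqrt t$. Errors $O(t^2)$ are then negligible in both items, so we replace $e^t$ by $1+t$. Let $\Sigma:=\Gamma\cap\{|x_1|\ge\frac12\}$, let $s$ be the arc-length distance to $\Sigma$, and put $m:=1-|\ell|$.

*Step 1: the derivative.* The function $W_t:=\mathcal Hy_t$ is the unique minimizer of
$$
\tfrac12\|W\|^2_{\mathrm H^1(\Omega)}+\int|W|-(1+t)\int\ell W .
$$
It is therefore odd in $x_1$. Replacing it by $-\operatorname{sign}(x_1)|W_t|$ does not increase this functional, so $W_t\ge0$ in the left half-disk. Hence $\Lambda y_t\le0$ at almost every zero of $y_t$ in the left half-circle. On $\Sigma$ this would give $\lambda_t\ge1+t$. So, for $t>0$, we have $y_t\neq0$ and $\lambda_t=\ell$ a.e. on $\Sigma$.

Let $v:=y_0'$. By (4), $v=0$ on $\Gamma\setminus\Sigma$. By (2), $\langle v,z\rangle=\int\ell z$ for every $z\in\mathrm V$ vanishing outside $\Sigma$. Thus $\mathcal Hv$ solves a mixed Dirichlet–Neumann problem, and it is smooth away from the four endpoints of $\Sigma$.

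Near an endpoint, use a conformal coordinate $\zeta$ in the upper half-plane that sends the Dirichlet arc to the positive axis. By the classical expansion at a Dirichlet–Neumann junction [10, Chapters 4 and 5], $\mathcal Hv$ is the sum of $\kappa\operatorname{Im}\sqrt\zeta$ and a function in $\mathrm W^{2,3}\subset\mathrm C^1$.

At the two left endpoints $\kappa\ge0$, because $\mathcal Hv\ge0$ nearby. If $\kappa=0$, then $\mathcal Hv$ would be $\mathrm C^1$, with value $0$ and outer normal derivative $1$ at the endpoint, and so it would be negative just inside. Hence $\kappa>0$. So $\nu:=\ell-\Lambda v$ is a function that vanishes on $\Sigma$ and satisfies
$$
|\nu|\le C_1s^{-1/2}\ \text{ on }\Gamma\setminus\Sigma,\qquad\nu\ge2c_1s^{-1/2}\ \text{ for }x_1<0\text{ and small }s>0 .
$$
Put $w:=y_t/t-v$. Then $R(0,t)=t\|w\|$ and
$$
\Lambda w=\nu+\frac{\ell-\lambda_t}t.\tag{12}
$$

*Step 2: lower bounds.* On the left half-circle, (12) gives $\Lambda w\ge\nu-m/t$. Fix a nonzero $\varphi\in\mathrm C_{\mathrm c}^\infty(0,1)$ with $\varphi\ge0$. We test this inequality with $\varphi(s/\varepsilon)$ on one arc adjacent to the left part of $\Sigma$. By scale invariance, the $\mathrm V$-norm of this test function is bounded independently of $\varepsilon$. For small $\varepsilon$ we obtain
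$$
\max_{\{s\le\varepsilon\}}m\le c_1t\,\varepsilon^{-1/2}\quad\Longrightarrow\quad\|w\|\ge c\sqrt\varepsilon .\tag{13}
$$
In case (i) we have $m\asymp s^k$. Taking for $\varepsilon$ a small multiple of $t^{2/(2k+1)}$ gives the lower bound.

For (ii), choose a smooth admissible $\theta$ so flat at $\frac12$ that $1-\theta(\xi)\le\omega^{-1}(\frac12-\xi)$ for $\xi$ slightly below $\frac12$. Then $m\le t$ on $\{s\le\omega(t)\}$ for small $t$. So (13) gives $\|w\|\ge c\sqrt{\omega(t)}$, which exceeds $2\omega(t)$ for small $t$.

*Step 3: the upper bound in (i).* The right-hand side of (12) vanishes on $\Sigma$, and $\lambda_tw=|w|$ outside $\Sigma$. With $m\ge c_2s^k$ and $\varepsilon:=t^{2/(2k+1)}$, we get
$$
\|w\|^2\le\int_{\Gamma\setminus\Sigma}\Big(|\nu|-\frac mt\Big)|w|\le\varepsilon^{-1/2}\int_{\Gamma\setminus\Sigma}g(s/\varepsilon)\,|w|,\qquad g(\xi):=C_1\xi^{-1/2}-c_2\xi^k .
$$
Let $\xi_0>0$ satisfy $\int_0^{\xi_0}g=0$. Since $g<0$ beyond $\xi_0$, we may restrict the last integral to the four arcs where $0<s<\xi_0\varepsilon$.

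On each such arc $U$ the function $g(s/\varepsilon)$ has mean zero, so we may subtract from $|w|$ its mean on $U$. By the fractional Sobolev–Poincaré inequality, the difference has $\mathrm L^3(U)$-norm at most $C\varepsilon^{1/3}\|w\|$. Also $\|g(s/\varepsilon)\|_{\mathrm L^{3/2}(U)}=C\varepsilon^{2/3}$. Hölder's inequality gives $\|w\|^2\le C\sqrt\varepsilon\,\|w\|$, as required. □

**Remark 4.2.** The eleven errors in [1, Table 1] cover $0.0025\le t\le0.4$. Divided by $t^{6/5}$ they all lie between $1.0$ and $2.2$, whereas divided by $t^2$ they range from about $4$ to $256$. These values include discretization errors, so this is only a consistency check.

## 5 Concluding remarks

For smooth domains and data satisfying (H), the first-order expansion has a remainder of exact order $3/2$ at almost every parameter of monotone partial slip, and it is no more accurate at any such parameter. At individual parameters, the $o(t)$ of [1] cannot be replaced by any fixed rate, even for $\mathrm C^\infty$ data on a disk.

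Several questions remain open. We have not characterized the nonmonotone directions for which the lower bound holds, and we do not know whether the bound on the exceptional set in Theorem 3.7 is attained. Our proofs use the smoothness of $\Gamma$ and the maximum principle, so Lipschitz domains and linear elasticity would need other arguments.

## A Proof of Lemma 3.6

Fix $t_*\in I$ and omit the index $t_*$. By compactness it suffices to prove the following: each $x_0\in\Gamma$ has a neighborhood in $\Gamma$ on which either $y_t\ge0$ for all $t$ near $t_*$, or $y_t\le0$ for all $t$ near $t_*$. If $y(x_0)\ne0$ this follows from continuity, so assume $y(x_0)=0$. Below, $\mathrm B(x,r)$ denotes a Euclidean ball.

*Step 1: two estimates.* From (2),
$$
\Lambda D_sy+D_s\lambda=\psi_s:=D_s\ell+B_sy,\qquad D_s\lambda\,D_sy\ge0 .
$$
By (1), $\psi_s$ is bounded in $\mathrm L^d(\Gamma)$. Testing with $D_sy$ gives $y\in\mathrm H^{3/2}(\Gamma)$. Apply Kato's inequality with $\varsigma=\operatorname{sign}D_sy$ where $D_sy\ne0$, and $\varsigma=\operatorname{sign}D_s\lambda$ elsewhere. This gives
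$$
|D_sy|+\Lambda^{-1}|D_s\lambda|\le\Lambda^{-1}|\psi_s|\le C .
$$
All terms are continuous, so the inequality holds at every point of $\Gamma$.

The first term shows that $y$ is Lipschitz. The components of $\nabla\mathcal Hy$ are then $\mathrm H^1$ solutions to $-\Delta W+W=0$ with bounded traces, so they are bounded. Since $G\in\mathrm C^1(\overline\Omega)$, the function $u$ is Lipschitz.

The second term shows that $\lambda$ has bounded variation and, by lower semicontinuity, that $\int\mathcal N(x_0,\cdot)\,\mathrm d|\nabla\lambda|<\infty$. In view of the singularity of $\mathcal N$,
$$
r^{2-d}\,|\nabla\lambda|\big(\Gamma\cap\mathrm B(x_0,r)\big)\longrightarrow0\qquad\text{as }r\to0.\tag{14}
$$

*Step 2: blow-up.* Extend $u$ to a Lipschitz function on $\mathbb R^d$. Along a sequence $r\to0$, the functions $u(x_0+r\,\cdot)/r$ converge locally uniformly to a Lipschitz function $U$ with $U(0)=0$. By (14) and Poincaré's inequality, we may assume that the rescaled functions $\lambda$, read in a boundary chart, converge locally in $\mathrm L^1$ to a constant $\bar\lambda$.

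Thus $U$ is harmonic in a half-space, and on its boundary $\partial_{\mathrm n}U=-\bar\lambda$ and $\bar\lambda U=|U|$. By reflection and Liouville's theorem, $U$ is linear. The last relation then forces $U=0$ on the boundary. So $U$ has one sign in the half-space, say $U\ge0$; the other case is symmetric.

Consequently there are arbitrarily small $r$ such that, for all $t$ in a neighborhood of $t_*$ depending on $r$,
$$
u_t\ge-\frac r{16d}\qquad\text{in }\overline\Omega\cap\mathrm B(x_0,r).\tag{15}
$$

*Step 3: a barrier.* We show that, for small $r$, (15) implies $y_t\ge0$ on $\Gamma\cap\mathrm B(x_0,r/2)$. Suppose that $y_t(z)<0$ at a point $z$ of this set. Let $\rho$ be the distance to $\Gamma$, and on $O:=\Omega\cap\mathrm B(z,r/2)$ define
$$
b(x):=-\frac{\rho(x)}2+\frac{2d\,\rho(x)^2-|x-z|^2}{4dr}.
$$
We have $\Delta b=\frac1{2r}+O(1)$, while $\Delta u_t$ is bounded uniformly for $t$ near $t_*$. So $u_t-b$ is superharmonic in $O$ if $r$ is small.

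Since $\rho\le r/2$ in $O$, we have $b\le-|x-z|^2/(4dr)$. By (15), $u_t-b\ge0$ on the spherical part of $\partial O$. As $(u_t-b)(z)<0$, the function $u_t-b$ attains a negative minimum at some $z'\in\Gamma\cap\mathrm B(z,r/2)$.

There $u_t(z')<b(z')\le0$. So $\partial_{\mathrm n}u_t=1$ near $z'$, and $u_t$ is $\mathrm C^1$ up to the boundary near $z'$. But $\partial_{\mathrm n}b\le\frac12+\frac1{4d}<1$. Hence $\partial_{\mathrm n}(u_t-b)(z')>0$, which is impossible at a minimum. □
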